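\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Gradient descent can miss the talweg:\\ a strongly convex example that survives random tilts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a nondegenerate minimizer of a $C^3$ function whose Hessian has simple spectrum, almost every gradient sequence with a small step aligns with the talweg, that is, with the first eigenvector of the Hessian. Continuity of the Hessian at the minimizer is enough for this. We show that existence of the Hessian is not enough, even under strong convexity and after a random linear tilt. Fix $d\ge5$, a step $\gamma<1/L$, and any joint law of the tilt and the initial point. We construct a strongly convex, everywhere twice differentiable function on $\RR^d$, with $L$-Lipschitz gradient, for which the following holds with probability as close to one as desired: the Hessian at the minimizer has simple spectrum, and the iterates align with its \emph{second} eigenvector and converge at the corresponding rate. Absorption by valleys and volume concentration fail as well. By contrast, in the plane and for condition numbers below $3$, almost every tilt restores alignment.
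\end{abstract}

\section{Introduction}

The last phase of gradient descent is usually read off the Hessian at the minimizer: the smallest eigenvalue gives the rate, and its eigenvector gives the direction of approach. B\'egout, Bolte, Mariotti and Silva \cite{BBMS} gave this principle a geometric form. For $C^3$ functions with nondegenerate critical points of simple spectrum, they identify the first eigenvector with the tangent to the talweg, the curve of least slope on level sets. They prove that almost every gradient sequence with a small step aligns with the talweg, that it is absorbed by every valley around it, and that volume concentrates in these valleys \cite[Section 4]{BBMS}.

We ask whether these conclusions extend to the class on which the gradient method is most often analyzed, the strongly convex functions with Lipschitz gradient. We even grant that the Hessian exists everywhere. For one fixed function the answer is easily negative, since a defect can be placed at the minimizer (Remark~\ref{rem:cusp}). Such accidents are traditionally removed by a generic tilt, that is, by replacing $f$ with $f-\langle c,\cdot\rangle$ \cite{SR,DDJ}. For almost every $c$ the minimizer is then a Lebesgue point of the Hessian, so one may expect a typical orbit to behave as in the smooth case. This expectation is correct for well-conditioned planar functions (Proposition~\ref{prop:plane}).

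Our main result, Theorem~\ref{th:main}, is that it is wrong in every dimension $d\ge5$. For each step $\gamma<1/L$ there is a function in the class such that, for most tilts and initial points, the iterates reach the minimizer orthogonally to the talweg. They converge exponentially faster than the smallest eigenvalue predicts. The statements on valleys fail too (Corollary~\ref{cor:valley}). The regularity assumed in \cite{BBMS} for generic alignment can thus be lowered to continuity of the Hessian at the minimizer (Proposition~\ref{prop:cont}), but convexity and tilting together cannot replace that continuity. The function we build depends on the step.

Related work mostly concerns saddle points. Their avoidance is derived from stable manifold theorems \cite{Shub,Lee}, and the low-regularity version in \cite{CJR} still requires the nonlinear part of the iteration to have a small Lipschitz constant near the critical point. Schaeffer and McCalla \cite{SM} showed that the step $1/L$ can collapse an open set onto a stable manifold. Li \cite{Li} and Li and Hu \cite{LiHu} recently showed that generic tilts do not force stochastic subgradient methods to reach local minimizers of nonsmooth, nonconvex definable functions. Neither mechanism is available here. Our iteration is a bi-Lipschitz contraction, differentiable everywhere, and its orbits depend on the tilt in a uniformly Lipschitz way. We know of no earlier failure of generic alignment under these conditions.

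The example has three parts. In a first plane, a finite sequence of perturbations sends the slow eigendirection exactly onto a faster one. Such exchanges change the rate even when they are very rare; this idea comes from the Ma\~n\'e--Bochi argument on Lyapunov exponents \cite{Bochi}. A scalar clock, which converges geometrically, triggers the exchanges when it visits sets of summable density. This is in the spirit of the divergence of averages along translates tending to zero \cite{AdJ,Bourgain}. The difficulty is that the clock calls for incomplete exchanges far more often than for complete ones, and a single incomplete exchange may undo all the gain. A second plane therefore serves as a memory. A complete sequence of visits focuses a positive fraction of the tilts onto thin strips, and the first plane is perturbed only above these strips.

Section~\ref{sec:state} contains the statements, Section~\ref{sec:planar} the two planar mechanisms, and Section~\ref{sec:proof} the probabilistic construction. Two routine proofs are in the Appendix.

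\section{Talwegs, tilts, and generic alignment}\label{sec:state}

\subsection{Preliminaries}

\begin{assumption}[Standing assumption]\label{ass}
The gradient of $f\colon\RR^d\to\RR$ is differentiable at every point, $\alpha I\preceq\nabla^2f\preceq LI$ for some $\alpha>0$, and $\gamma\in(0,1/L)$.
\end{assumption}

For $c\in\RR^d$ let $f_c=f-\langle c,\cdot\rangle$ and let $x^*_c$ be its minimizer. The gradient method is
\[
x_{k+1}=x_k-\gamma\nabla f_c(x_k),\qquad \Phi_k(x_0):=x_k .
\]
The map $\Phi_1$ is a bi-Lipschitz contraction, and $c\mapsto x_c^*$ is bi-Lipschitz. We write $\lambda_1\le\dots\le\lambda_d$ for the eigenvalues of $A=\nabla^2f(x_c^*)$, $v_1,\dots,v_d$ for associated orthonormal eigenvectors, and $\mu_i=1-\gamma\lambda_i$.

By the talweg we mean the set of global minimizers of $|\nabla f_c|$ on the level sets of $f_c$. (Local minimizers are used in \cite{BBMS}; in their setting the tangent is the same.) If $\lambda_1<\lambda_2$, the talweg is tangent to $v_1$ at $x^*_c$. Indeed, $|\nabla f_c|^2/(f_c-\min f_c)$ equals $2|Az|^2/\langle Az,z\rangle+o(1)$ at $x_c^*+z$, and this quotient is minimal exactly on $\RR v_1$. As in \cite{BBMS}, the valley of width $\delta$ is
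\[
\mathrm{Val}_\delta=\{x:\ |\nabla^2f(x)\nabla f_c(x)-\lambda_1(x)\nabla f_c(x)|\le\delta|\nabla f_c(x)|\},
\]
where $\lambda_1(x)$ is the smallest eigenvalue of $\nabla^2f(x)$.

An orbit \emph{aligns with} $v_i$ if $(x_k-x_c^*)/|x_k-x_c^*|$ tends to $v_i$ or to $-v_i$. The direction of $x_{k+1}-x_k$ then has the opposite limit.

\begin{lemma}[Cone alternative]\label{lem:cone}
Let $\lambda_1<\lambda_2$ and $z_{k+1}=(I-\gamma A)z_k+e_k$ with $|e_k|=o(|z_k|)$. Then either
\begin{itemize}
\item[(a)] $z_k/|z_k|$ tends to $v_1$ or $-v_1$, and $|z_k|^{1/k}\to\mu_1$, or
\item[(b)] $\limsup|z_k|^{1/k}\le\mu_2$.
\end{itemize}
Case (a) holds if $z_0\in\RR v_1\setminus\{0\}$ and $\sup_k|e_k|/|z_k|$ is small enough in terms of $\gamma A$.
\end{lemma}

\subsection{Two cases of alignment}

The first case follows from the classical cone argument of stable manifold theory.

\begin{proposition}[Continuity of the Hessian suffices]\label{prop:cont}
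Under Assumption~\ref{ass}, if $\nabla^2f$ is continuous at $x_c^*$ and $\lambda_1<\lambda_2$, then almost every orbit aligns with $v_1$.
\end{proposition}

\begin{proof}
In a small ball around $x_c^*$, Lemma~\ref{lem:cone} applies to the difference of any two orbits. If both orbits are in case (b), so is their difference. The initial points of case (b) in this ball therefore meet each line parallel to $v_1$ at most once, and form a null set. Its preimages under the maps $\Phi_k$ are null as well.
\end{proof}

\begin{proposition}[Tilting suffices for well-conditioned planar functions]\label{prop:plane}
Under Assumption~\ref{ass}, let $d=2$ and $L<3\alpha$. For almost every $(c,x_0)$ such that $\lambda_1<\lambda_2$, the orbit aligns with $v_1$.
\end{proposition}

\begin{proof}
Fix $x_0$ and let $z_k$ be the difference of the orbits for two tilts $c'$ and $c$. Set $\bar\lambda=(L+\alpha)/2$ and $e=(c'-c)/\bar\lambda$. With $H_k$ an average of Hessians,
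\[
z_{k+1}-e=(I-\gamma H_k)(z_k-e)+\gamma(\bar\lambda I-H_k)e,
\]
so $|z_k-e|\le\big((1-\gamma\alpha)^k+\frac{L-\alpha}{2\alpha}\big)|e|$. Since $L<3\alpha$, the maps $c\mapsto x_k$ are uniformly bi-Lipschitz for large $k$. Approximating $\nabla^2f$ in $L^1_{\rm loc}$ by continuous maps, we obtain $\nabla^2f(x_k)\to\nabla^2f(x^*_c)$ in $L^1_{\rm loc}(dc\,dx_0)$. Hence $k^{-1}\log\det D\Phi_k(x_0)\to\log(\mu_1\mu_2)$ almost everywhere along a subsequence.

Suppose that case (b) has positive measure. By the theorems of Fubini and Egorov, there are a tilt $c$ and a set $S$ of positive area on which this convergence and the bound in (b) are uniform. Along the subsequence, the area of $\Phi_k(S)$ is at least $(\mu_1\mu_2)^ke^{-o(k)}$ and at most $\mu_2^{2k}e^{o(k)}$. This contradicts $\mu_2<\mu_1$.
\end{proof}

\begin{remark}[The tilt is needed]\label{rem:cusp}
Take $\theta<\mu_2<\mu_1$ very close to one another and a smooth cutoff $\zeta$ equal to $1$ near $0$. For all large $k$, add to $\frac12\langle Ax,x\rangle$ the term $\frac1{2\gamma}\zeta(z/\theta^k)\langle(I-\gamma A-\theta I)z,z\rangle$, where $z=x-\mu_2^kv_2$. The sum satisfies the hypotheses of Proposition~\ref{prop:plane}. Yet for $c=0$, all orbits issued from a small disk around $\mu_2^kv_2$ align with $v_2$.
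\end{remark}

\subsection{Failure of alignment and of concentration}

\begin{theorem}[Misalignment under random tilts]\label{th:main}
There is an absolute constant $t_0>0$ with the following property. Let $d\ge5$, $L>0$, $\gamma\in(0,1/L)$ and $\eps_0>0$, and let $\mathbf P$ be a Borel probability measure on $\RR^d\times\RR^d$. Then there exist
\begin{itemize}
\item a function $f$ satisfying Assumption~\ref{ass},
\item a symmetric matrix $A$ with eigenvalues $0<\lambda_1<\dots<\lambda_d$ and $\lambda_2\ge(1+t_0)\lambda_1$,
\item an infinite set $\mathcal K\subset\mathbb N$ and a Borel set $\mathcal G$ with $\mathbf P(\mathcal G)\ge1-\eps_0$,
\end{itemize}
such that for every $(c,x_0)\in\mathcal G$:
\begin{itemize}
\item[(i)] $\nabla^2f(x_c^*)=A$, and $\nabla^2f(x_k)=A$ for all $k\in\mathcal K$;
\item[(ii)] $x_k-x_c^*=(1-\gamma\lambda_2)^k\big(\xi v_2+o(1)\big)$ for some real $\xi\ne0$.
\end{itemize}
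In particular, the limiting secant and velocity are orthogonal to the talweg.
\end{theorem}

\begin{corollary}[No absorption and no volume concentration]\label{cor:valley}
Let $f$ be given by Theorem~\ref{th:main} with $\mathbf P$ absolutely continuous and $\eps_0<1$. For a set of tilts $c$ of positive measure, every neighborhood of $x_c^*$ contains a set $S$ of positive volume such that, for each $\delta<\lambda_2-\lambda_1$,
\[
\Phi_k(S)\cap\mathrm{Val}_\delta=\emptyset\quad\text{for infinitely many }k.
\]
\end{corollary}

\begin{proof}
For a set of tilts of positive measure, the section of $\mathcal G$ contains a bounded set of positive volume on which the secants converge uniformly. For $k\in\mathcal K$, the quotient that defines the valley equals $|(A-\lambda_1I)\nabla f_c(x_k)|/|\nabla f_c(x_k)|$. It tends to $\lambda_2-\lambda_1$ uniformly on this set. Take for $S$ the image of the set under a high iterate.
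\end{proof}

\begin{remark}[Scope]
The constant $t_0$ is very small, and we do not estimate $L/\alpha$. The theorem says nothing about the gradient flow, or about a step drawn at random after $f$ is fixed. We do not know whether $5$ is the least possible dimension.
\end{remark}

\section{Two planar mechanisms}\label{sec:planar}

In this section the perturbations are allowed to depend on time.

\subsection{Exchanging the slow and the fast direction}

The point of (i) below is that an orbit starting at the minimizer $y$ returns to it exactly, wherever $y$ is.

\begin{lemma}[Exact exchange]\label{lem:swap}
There are absolute constants $\omega,\lambda_*,\pi_1\in(0,1)$ with the following property. Let $0<\lambda<\lambda_*$ and $D_u=\diag(e^{-\lambda},e^{-(1+\omega)\lambda})$. There exist an integer $m$, a matrix $M$ with $\|M\|\le1$ and $M_{11}=0$, and random smooth functions $S_0,\dots,S_{m-1}$ on $\RR^2$, with a deterministic bound on their $C^2$ norms, such that $D_u+\nabla^2S_i$ has spectrum in $[1-2\lambda,1-\lambda/2]$. Moreover, for every $y\in\RR^2$, the recursion $z_{i+1}=D_uz_i+\nabla S_i(y+z_i)$ satisfies:
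\begin{itemize}
\item[(i)] $|z_m|\le|z_0|$ for every $z_0$ and every outcome;
\item[(ii)] on an event of probability $\pi_1$, $z_m=Mz_0$ whenever $|z_0|\le1/32$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a smooth $1$-periodic function $\sigma$ of mean zero, with $|\sigma'|\le1$ and $\sigma'=1$ on $[0,1/4]$. Fix a nonzero $\eta\ge0$ in $C_c^\infty(0,1)$. After multiplying $\eta$ by a small constant, we have
\[
\|\eta\|_\infty+\|\eta'\|_\infty+\|\eta''\|_\infty\le\frac1{20},
\qquad \kappa:=\int_0^1\frac{\eta+\eta'}{1+\eta+\eta'}>0 .
\]
For the moment $\omega$ is a small parameter. Write $D_u=\diag(d_1,d_2)$, $m_0=\lceil1/\lambda\rceil$, $\eta_i=\lambda^{-1}\eta(\lambda i)$, and
\[
C_i=\diag(\eta_{i+1}-d_2\eta_i,\ \eta_{i+1}-d_1\eta_i),\qquad
a_i=\eta_{i+2}-(d_1+d_2)\eta_{i+1}+d_1d_2\eta_i .
\]
Then $C_{i+1}=D_uC_i+a_iI$, and $C_0=C_{m_0}=0$ for small $\lambda$. As $(\lambda,\omega)\to0$, uniformly in $i$,
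\begin{equation}\label{eq:taylor}
C_i=(\eta+\eta')(\lambda i)\,I+o(1),\qquad a_i=\lambda(\eta+2\eta'+\eta'')(\lambda i)+o(\lambda).
\end{equation}
In particular we may assume $\|C_i\|\le1/2$ and $|a_i|\le\lambda/8$.

\emph{An elementary sequence.} Given a unit vector $e$, set $c_i=\langle C_ie,e\rangle$ and define $g_i$ by $g_i(0)=0$ and
\[
g_i'(r+c_i\sigma(r))=a_i\sigma(r)\qquad(r\in\RR).
\]
This function is smooth, and it is $1$-periodic because $\int_0^1\sigma(1+c_i\sigma')=0$. Also $|g_i''|\le\lambda/4$. Given a phase $\vartheta$, let $S_i(u)=g_i(\langle e,u\rangle+\vartheta)$ for $i<m_0$. The spectral bound holds for small $\lambda$ and $\omega$, so each step is a contraction.

Let $r=\langle e,y\rangle+\vartheta$. By construction, $z_i=\sigma(r)C_ie$ solves the recursion, and it vanishes at $i=0$ and $i=m_0$. By contraction, every solution satisfies $|z_{m_0}|\le|z_0|$. If $r\in[1/16,3/16]$ modulo $1$, then $g_i''=a_i/(1+c_i)$ within distance $1/32$ of $r+c_i\sigma(r)$. For $|z_0|\le1/32$ this gives $z_{m_0}=M(e)z_0$, where $M(e)$ is the time-ordered product
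\[
M(e)=\prod_{i<m_0}\Big(D_u+\frac{a_i}{1+c_i}\,ee^\top\Big).
\]
By \eqref{eq:taylor} and $\int_0^1(\eta'+\eta'')/(1+\eta+\eta')=0$, we have $M(e)\to\exp(-I+\kappa ee^\top)$ as $(\lambda,\omega)\to0$, uniformly in $e$.

\emph{Concatenation.} The limit matrix turns a vector making an angle $\pi/4$ with $e$ towards $e$, by a fixed angle in $(0,\pi/4)$. So for some absolute $N_0$ there are $N_0$ directions for which the product of the limit matrices has a negative $(1,1)$ entry. This entry is positive when all the directions are $(1,0)$. Both signs persist for the products of the matrices $M(e)$, once $\omega$ is fixed small enough and $\lambda<\lambda_*$. Since the set of $N_0$-tuples of directions is connected, some tuple gives a product $M$ with $M_{11}=0$. Concatenate the corresponding elementary sequences, with independent uniform phases. The lemma follows with $m=N_0m_0$ and $\pi_1=8^{-N_0}$.
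\end{proof}

\subsection{Focusing the tilts on lines}

For $\beta\in(0,1)$, let $\mathcal B$ be the set of symmetric $2\times2$ matrices with spectrum in $(1-\beta,1)$. The matrix $Y_a$ below will be the derivative of an iterate with respect to the minimizer.

\begin{lemma}[Sustained focusing]\label{lem:lens}
Let $D_w\in\mathcal B$ and $m,n_0\ge1$. There exist $n\ge n_0+m$ and $B_0,\dots,B_{n-1}\in\mathcal B$ such that the matrices
\[
Y_0=I,\qquad Y_{a+1}=B_aY_a+I-D_w
\]
are singular for $n-m\le a<n$.
\end{lemma}

\begin{proof}
In the variable $Q=Y(I-D_w)^{-1}$, one step reads $Q\mapsto BQ+I$.

\emph{A singular stretch.} Fix $b\in(1-\beta,1)$ and set $e_i=(b^{i/2},\epsilon b^{-i/2})$ with $\epsilon>0$. Then $e_i+e_{i+2}\in\RR e_{i+1}$ and $e_{i+2}=be_i+O(\epsilon)$. For small $\epsilon$ and $0\le i<m$, there is thus a matrix $B'_i\in\mathcal B$, close to $bI$, with $B'_ie_i=e_{i+2}$. Let $Q_i$ be the projection onto $\RR e_i$ along $\RR e_{i+1}$. As $Q_ie_{i+2}=-e_i$, the matrix $B'_iQ_i+I$ fixes $e_{i+1}$ and annihilates $e_{i+2}$. So it equals $Q_{i+1}$.

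\emph{Reaching this stretch.} The step $B=D_w$ fixes $Y=I$, and we begin with $n_0$ such steps. It remains to steer $Q'=(I-D_w)^{-1}$ to $Q_0$.

The map $(B,B')\mapsto B'B$, from $\mathcal B^2$ to all $2\times2$ matrices, is a submersion wherever $B'$ is scalar and $B$ is not. By Ballantine's theorem \cite{Bal}, every real matrix of positive determinant is a product of symmetric positive definite matrices. Each factor is a power of a positive definite matrix close to $I$. Hence a positive multiple of $-(B'B)^{-1}$ is a product of elements of $\mathcal B$. For some $l$, the product map $\Pi$ on $\mathcal B^l$ therefore takes a value $-c_0I$, with $c_0>0$, at a regular point.

The steps $\mathbf B\in\mathcal B^l$ act by $Q\mapsto\Pi(\mathbf B)Q+E(\mathbf B)$, with $E$ polynomial. Precede them by $s$ steps with $B=I$, and follow them by $\lfloor c_0s\rfloor$ such steps. We reach $Q_0$ if
\[
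s^{-1}\big(\Pi(\mathbf B)(Q'+sI)+E(\mathbf B)+\lfloor c_0s\rfloor I-Q_0\big)=0 .
\]
As $s\to\infty$ the left side tends in $C^1$ to $\Pi(\mathbf B)+c_0I$, so it has a regular zero for some large $s$. This zero persists when the added steps $B=I$ are replaced by $B=b'I\in\mathcal B$ with $b'$ close to $1$.
\end{proof}

\section{Misalignment for the gradient method}\label{sec:proof}

We now prove Theorem~\ref{th:main}. It suffices to treat $d=5$, since one can then add quadratic coordinates with distinct eigenvalues in $(\lambda_5,L)$.

\subsection{Preliminaries}

\paragraph{Constants.} For a real number $r$, let $\|r\|=\dist(r,\ZZ)$. Set $\beta=\gamma L$ and $t=\omega\pi_1/2100$. Choose a diagonal $D_w\in\mathcal B$ with distinct entries. Then choose $\lambda<\min(\lambda_*,\beta/2,1/4)$ so small that
\[
\|D_w\|^t\le e^{-4\lambda},\qquad 1-e^{-(1+t/2)\lambda}\ge(1+t/4)(1-e^{-\lambda}).
\]
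Let $\tau=e^{-(1+2t)\lambda}$ and $\theta=e^{-(1+3t)\lambda}$. Pick $\mu\in[e^{-(1+t)\lambda},e^{-(1+t/2)\lambda}]$ such that each number $\varrho_a=(1-\mu^a)/(1-\mu^{a-1})$, $a\ge2$, satisfies
\begin{equation}\label{eq:dioph}
\inf_{l\ge1}\ l^2\|l\varrho_a\|>0 .
\end{equation}
Almost every $\mu$ will do, because $\varrho_a$ is a nonconstant rational function of $\mu$. Note that $\theta<\tau<\mu$ and $\mu>1/2$.

Take $D_u,m,M$ from Lemma~\ref{lem:swap}. Take $n,B_a,Y_a$ from Lemma~\ref{lem:lens}, with $n_0$ such that $\mu^{n_0}\le1/4$. We call an index $a$ \emph{gated} if $n-m\le a<n$. For each gated $a$, fix a unit vector $\mathbf n_a$ orthogonal to the range of $Y_a$.

There are smooth functions $P_a$, $0\le a<n$, supported in $B(0,1/4)$, such that $D_w+\nabla^2P_a\in\mathcal B$ everywhere and
\[
P_a(X)=\tfrac12\langle(B_a-D_w)X,X\rangle\quad\text{on a disk }U\subset B(0,1/8)\text{ centered at }0.
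\]
To get them, multiply this quadratic form by a radial cutoff $\varsigma(|X|)\in[0,1]$ with $|r\varsigma'(r)|+|r^2\varsigma''(r)|$ uniformly small, and use that $\mathcal B$ is open and convex. Fix $r_0>0$ with $Y_aB(0,2r_0)\subset U$ for all $a$, and set $\pi_0=\pi r_0^2$. Finally, fix $\beta_0>0$ such that $\mu$ and the spectra of $D_u$, $D_w$, $D_u+\nabla^2S_i$ and $D_w+\nabla^2P_a$ all lie in $[1-\beta+2\beta_0,1-2\beta_0]$.

\paragraph{The iteration.} Write $x=(u,h,w)\in\RR^2\times\RR\times\RR^2$, and let $e_h$ be the unit vector of the $h$-axis. Set $D=\diag(D_u,\mu,D_w)$ and $A=(I-D)/\gamma$. The matrix $A$ has simple spectrum, $v_2=e_h$, and $\lambda_2\ge(1+t/4)\lambda_1$. We look for a function
\[
F(x)=\tfrac12\langle Ax,x\rangle-\gamma^{-1}\psi(x).
\]
For the tilt $Ay$, with $y=(y^u,y^h,y^w)$, the gradient method on $F$ reads
\begin{equation}\label{eq:iter}
x_{k+1}-y=D(x_k-y)+\nabla\psi(x_k).
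\end{equation}

\paragraph{Stages and scales.} For an integer $j\ge1$ set
\begin{gather*}
V=j^2,\qquad p=j^{-8},\qquad q=(2p)^{2(n-2)},\qquad \eps=e^{-\sqrt j},\qquad \ell_j=\lceil1/q\rceil,\\
K_j=\sum_{i<j}\ell_i,\qquad R_j=\theta^{K_j},\qquad \rho_j=\tau^{K_j},\qquad\delta_j=\mu^{K_{j+1}} .
\end{gather*}
Stage $j$ is the set of times $I_j=[K_j,K_{j+1})$. Its scales in the variables $u$, $w$ and $h$ are $R_j$, $\rho_j$ and $\delta_j$, respectively. We drop the index $j$ when it is clear. Since $\ell_j$ grows like a power of $j$, with exponent at least $16$, and $\ell_j=o(K_j)$, we have for large $j$
\begin{equation}\label{eq:scales}
\max\Big(\frac{\rho_{j-1}}{\delta_j},\ \frac{R_j}{\rho_j},\ \frac{\rho_{j+1}}{\rho_j},\ \frac{R_{j+1}}{R_j}\Big)\le e^{-j}.
\end{equation}
Only stages $j\ge J$ are used, with $J$ large. Constants $C$ and the symbols $O(\cdot)$ and $o(\cdot)$, as $j\to\infty$, depend only on the objects fixed above. They do not depend on $J$, on the random choices, or on the orbit.

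\subsection{A random perturbation}

Stage $j$ consists of $V$ copies of the following construction. All random choices, in all copies and stages, are independent.

\paragraph{The clock.} For $2\le a<n$, draw $\Omega_a$ uniformly in $[0,\eps/\delta]$, and draw $\phi_a,\phi'_a$ uniformly in $\RR/\ZZ$. With $s_a=(1-\mu^a)/(1-\mu)$, set
\begin{gather*}
\Delta_0(h)=\max_{2\le a<n}\|\Omega_a(1-s_a)h+\phi_a\|,\qquad
\Delta_1(h)=\max_{2\le a<n}\|\Omega_as_ah+\phi_a'\|,\\
\Delta_a(h)=\tfrac12\|\Omega_ah+\phi_a+\phi'_a\|\qquad(2\le a<n).
\end{gather*}
Every sequence $\bar h_k=y^h+\bar\xi\mu^k$ satisfies $\bar h_{k+a}=(1-s_a)\bar h_k+s_a\bar h_{k+1}$. Hence
\begin{equation}\label{eq:word}
\Delta_0(\bar h_k)\le p\ \text{ and }\ \Delta_1(\bar h_{k+1})\le p
\quad\Longrightarrow\quad \Delta_a(\bar h_{k+a})\le p\ \text{ for all }a<n.
\end{equation}

\paragraph{The memory.} Draw $X^*$ uniformly in $[0,1)^2$. Let $[w]$ be the representative of $w/\rho-X^*$ modulo $\ZZ^2$ in $[-\frac12,\frac12)^2$. We use three smooth cutoffs with values in $[0,1]$:
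\begin{itemize}
\item a fixed $\zeta$, equal to $1$ on $B(0,1/8)$ and supported in $B(0,1/4)$;
\item a fixed $\Xi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$;
\item $\zeta_0$, equal to $1$ on $B(0,r_0-\eps)$ and supported in $B(0,r_0+\eps)$, with $C^2$ norm $O(\eps^{-2})$.
\end{itemize}
Draw two \emph{signatures} $b_0,b_1$ uniformly in the unit disk, and set
\[
\tilde P_0=P_0+\eps^3\zeta_0\langle b_0,\cdot\rangle,\qquad
\tilde P_1=P_1+\eps^3\zeta\langle b_1,\cdot\rangle,\qquad \tilde P_a=P_a\quad(a\ge2).
\]
For $a\ge2$ let $O_a=B_{a-1}\cdots B_2(B_1b_0+b_1)$. For gated $a$, define the \emph{gate}
\[
G_a(X)=\zeta(X)\,\Xi\big(\eps^{-4}\langle X-\eps^3O_a,\mathbf n_a\rangle\big).
\]

\paragraph{The exchange.} Draw $S_0,\dots,S_{m-1}$ as in Lemma~\ref{lem:swap}, and define the smooth functions
\[
\Psi_a(u,w)=\rho^2\tilde P_a([w])+R^2G_a([w])\,S_{a-n+m}(u/R),
\]
where the second term is present only for gated $a$.

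\paragraph{Assembly.} Index the copies by $\nu\le V$, and call a pair $(\nu,a)$ a \emph{letter}. The bracket $[\cdot]$ always refers to the copy under discussion. By composing the phases with one-dimensional cutoffs, we get smooth functions $\chi^\circ_{\nu,a}\colon\RR\to[0,1]$ equal to $1$ where $\Delta_{\nu,a}\le p+p^2$ and to $0$ where $\Delta_{\nu,a}\ge p+2p^2$. Their derivatives of order $l=1,2$ are $O((\eps p^{-2}/\delta)^l)$. They are supported in the closed set
\[
E_j=\{h:\ \Delta_{\nu,a}(h)\le2p\text{ for some letter }(\nu,a)\}.
\]
Mollifying an indicator function gives $\kappa_j\colon\RR\to[0,1]$, equal to $0$ where $\dist(\cdot,E_j)\le\delta_j$ and to $1$ where $\dist(\cdot,E_j)\ge2\delta_j$, with derivatives $O(\delta_j^{-l})$. Set $\Gamma_j=\prod_{J\le i<j}\kappa_i$ and
\[
\chi_{\nu,a}=\Gamma_j\,\chi^\circ_{\nu,a}\prod_{(\nu',a')\ne(\nu,a)}(1-\chi^\circ_{\nu',a'}),\qquad
\psi_j(x)=\sum_{\nu,a}\chi_{\nu,a}(h)\Psi_{\nu,a}(u,w),\qquad \psi=\sum_{j\ge J}\psi_j .
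\]
We have $\sum_{\nu,a}\chi_{\nu,a}\le1$, and the derivatives of $\chi_{\nu,a}$ of order $l=1,2$ are $O(\delta^{-l})$. By \eqref{eq:scales}, $\psi$ is $C^1$ and there is a constant $C_0\ge1$ with
\begin{equation}\label{eq:grad}
\sum_{i\ge j}\sup|\nabla\psi_i|\le C_0\beta_0\rho_j,\qquad \sum_{i\ge j}\sup|\nabla_u\psi_i|\le C_0\beta_0R_j .
\end{equation}

\begin{lemma}[Regularity and convexity]\label{lem:reg}
For large $J$ and every outcome, $\nabla\psi$ is differentiable everywhere and $D+\nabla^2\psi$ has spectrum in $[1-\beta,1-\beta_0]$. The same holds for the partial sums of $\psi$. If $\dist(h,E_j)\ge\delta_j$ for all $j$, then $\nabla\psi(x)=0$ and $\nabla^2\psi(x)=0$.
\end{lemma}

\begin{proof}
Consider $D+\nabla^2\psi_j$. The signatures contribute $O(\eps)$. The terms in which a weight $\chi_{\nu,a}$ or a gate is differentiated contribute $O\big(V\rho/\delta+VR/(\eps^4\rho)\big)$. Both bounds tend to zero. What remains is block diagonal, and each block is a convex combination of matrices with spectrum in $[1-\beta+2\beta_0,1-2\beta_0]$. So the spectral bound holds for each $\psi_j$.

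Suppose that $\dist(h,E_j)<\delta_j$ for some $j$, and take the least such $j$. Then $\psi=\psi_j$ near $x$. If there is no such $j$, each $\psi_j$ vanishes near $x$, and $|\nabla\psi_j(x')|\le C(\rho_j/\delta_j)|x'-x|$ for all $x'$. Since $\sum_j\rho_j/\delta_j<\infty$, we get $\nabla\psi(x')=o(|x'-x|)$. Partial sums are treated in the same way.
\end{proof}

Thus $F$ satisfies Assumption~\ref{ass} with $\alpha=\beta_0/\gamma$, and \eqref{eq:iter} is a $(1-\beta_0)$-contraction.

\subsection{The clock along an orbit}

We start \eqref{eq:iter} at time $K_J$, and fix deterministic data with
\begin{equation}\label{eq:init}
|y|\le R_J,\qquad |x_{K_J}-\mu^{K_J}e_h|\le R_J .
\end{equation}
Let $x^{(j)}_k$ be the orbit obtained from these data when $\psi$ is replaced by $\sum_{J\le i<j}\psi_i$. It depends only on the stages before $j$. By contraction and \eqref{eq:grad},
\begin{equation}\label{eq:trunc}
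|x_k-x_k^{(j)}|\le C_0\rho_j\quad\text{for all }k.
\end{equation}
Let $\mathcal F_j$ be the event that $y^h$ and the points $h^{(j)}_{K_i}$, $J\le i\le j$, are all at distance more than $5\delta_j$ from $E_j$. Each $\Delta_{\nu,a}$ varies by $O(\eps)=o(p)$ over such a distance, and the phases are uniform. So $\mathcal F_j$ fails with probability $O(jVp)=O(j^{-5})$.

\begin{lemma}[Earlier stages are not felt]\label{lem:clock}
Suppose that every $\mathcal F_j$ holds.
\begin{itemize}
\item[(i)] The numbers $\xi_k=\mu^{-k}(h_k-y^h)$ stay in $[1/2,2]$ and converge. For $k\ge K_j$, we have $\Gamma_j(h_k)=1$, and the $\psi_i$ with $i<j$ vanish near $x_k$.
\item[(ii)] We have $|w_k-y^w|\le3C_0\rho_{j-1}$ on $I_j$, and $|w_k-y^w|\le2C_0\rho_j$ for $K_j+t\ell_j\le k\le K_{j+1}$.
\item[(iii)] Both $\nabla\psi$ and $\nabla^2\psi$ vanish at $y$ and at all the points $x_{K_j}$.
\end{itemize}
\end{lemma}

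\begin{proof}
(i) If $k\ge K_j$ and $|\xi_k|\le2$, then $\dist(h_k,E_i)>3\delta_i$ for $i<j$. For $k\in I_j$ this gives $|\xi_{k+1}-\xi_k|\le C_0\rho_j/\delta_j$. Both $|\xi_{K_J}-1|$ and $\sum_{j\ge J}\ell_j\rho_j/\delta_j$ are small, so (i) follows by induction on $k$.

(ii) Assume $|w_{K_j}-y^w|\le2C_0\rho_{j-1}$, which is true for $j=J$. For $k\ge K_j$, (i) and \eqref{eq:grad} give
\[
|w_k-y^w|\le2C_0\rho_{j-1}\|D_w\|^{k-K_j}+C_0\rho_j.
\]
Since $\|D_w\|^{t\ell_j}\le\tau^{2\ell_j}\le\rho_j/(2\rho_{j-1})$, both bounds follow and the induction continues.

(iii) Let $i\ge J$. If $i<j$, we saw that $\dist(h_{K_j},E_i)\ge\delta_i$. If $i\ge j$, the same follows from $\mathcal F_i$ and \eqref{eq:trunc}. Now apply Lemma~\ref{lem:reg} at $x_{K_j}$ and at $y$.
\end{proof}

\subsection{One stage}

Fix $j$, and condition on the earlier stages, assuming that $\mathcal F_i$ holds for $i<j$. The proof of Lemma~\ref{lem:clock}(i) applies to $x^{(j)}$. It shows that for $k\ge K_j$,
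\[
\bar h_k:=h_k^{(j)}=y^h+\bar\xi\mu^k,\qquad \bar\xi\in[1/2,2],\qquad\Gamma_j(\bar h_k)=1 .
\]
This sequence is now deterministic. All the times in this subsection belong to $I_j$.

We say that the letter $(\nu,a)$ \emph{appears} at time $k$ if $\Delta_{\nu,a}(\bar h_k)\le p+3p^2$. A \emph{word} of copy $\nu$ \emph{starts} at $k$ if $k+1\in I_j$ and the hypothesis of \eqref{eq:word} holds for this copy. Whatever the frequencies $\Omega_a$ are, a word starts at such a $k$ with conditional probability exactly $q$. A copy, together with its words, is \emph{active} if $|[y^w]|\le r_0$. This has probability $\pi_0$.

To describe the memory, introduce the $(1-\beta_0)$-contractions
\[
T_k(w)=y^w+D_w(w-y^w)+\rho\sum_{\nu,a}\chi_{\nu,a}(\bar h_k)\nabla\tilde P_{\nu,a}([w]).
\]
For $i\in\{0,1\}$, let $T_k^{\nu,i}$ be the same map with the signature $b_i$ of copy $\nu$ replaced by $0$. Let $w_k^{\nu,i}$ be the orbit of the maps $T_k^{\nu,i}$ that starts from $y^w$ at time $K_j$. It stays within $O(\rho)$ of $y^w$, and it does not depend on the deleted signature.

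\begin{lemma}[Accidents are rare]\label{lem:bad}
With conditional probability $1-O(j^{-2})$, none of the following occurs, for any copy $\nu$.
\begin{itemize}
\item[(B1)] Both $(\nu,0)$ and $(\nu,1)$ appear during the last $3j$ times of $I_j$.
\item[(B2)] They appear at times $k$ and $k+1$, respectively, but no word of copy $\nu$ starts at $k$.
\item[(B3)] A word of copy $\nu$ starts at $k$, and a letter $(\nu',a)$ appears at a time $k'\le K_{j+1}-j$ with $|k'-k|\le j$ and $(\nu',k')\ne(\nu,k+a)$.
\item[(B4)] For a gated $a$, the letters $(\nu,0),(\nu,1),(\nu,a)$ appear at respective times $k,k',k''$, where $k,k'\in[k''-j,k'')$, $k''\le K_{j+1}-j$ and $(k',k'')\ne(k+1,k+a)$.
\item[(B5)] $\big||[y^w]|-r_0\big|\le2\eps$.
\item[(B6)] $|\langle[w_k^{\nu,i}]-\eps^3O_a,\mathbf n_a\rangle|\le3\eps^4$ for some $k$, some $i\in\{0,1\}$ and some gated $a$.
\end{itemize}
\end{lemma}

\begin{proof}
Given the frequencies, $(\nu,0)$ and $(\nu,1)$ appear at two prescribed times with probability $q(1+O(p))$. Since $\ell q\le2$, (B1) has probability $O(Vj^2q)$ and (B2) has probability $O(Vp)$.

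For the next two events we use the following fact. If $|r|\ge C^{-1}\mu^{K_{j+1}-j}$, then $\Omega_ar$ is uniform on an interval of length at least $C^{-1}\eps\mu^{-j}\ge1$, and so
\begin{equation}\label{eq:freq}
\Pr(\|\Omega_ar\|\le Cp)=O(p).
\end{equation}

In (B3), fix the copies, the letter and the times. If $\nu'\ne\nu$, the probability is $O(qp)$ by independence. If $\nu'=\nu$, then by \eqref{eq:word} one and the same phase is $O(p)$ at $\bar h_{k+a}$ and at $\bar h_{k'}$. Subtracting gives a condition of the form \eqref{eq:freq} on the frequencies alone, so the probability is again $O(qp)$. In total, (B3) has probability $O(V^2jp)=O(j^{-3})$.

In (B4), subtracting the phases gives $\|\Omega_a\bar\xi(\mu^{k''}-\Sigma)\|=O(p)$, where $\Sigma=\mu^k-s_a(\mu^k-\mu^{k'})$. There are three cases.
\begin{itemize}
\item If $k'\le k$, then $\Sigma\ge\mu^k\ge\mu^{k''-1}$.
\item If $k'=k+1$, then $\Sigma=\mu^{k+a}$, and $k+a\ne k''$.
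\item If $k'\ge k+2$, then $\Sigma\le\mu^k\big(1-(1-\mu^a)(1+\mu)\big)<0$, since $\mu^a\le1/4$ and $\mu>1/2$.
\end{itemize}
In each case $|\mu^{k''}-\Sigma|\ge(1-\mu)\mu^{k''}$, so \eqref{eq:freq} applies. Hence (B4) has probability $O(V\ell j^2qp)=O(j^{-4})$.

The event (B5) has probability $O(V\eps)$. For (B6), condition on everything except the signature $b_i$ of copy $\nu$. Then $[w_k^{\nu,i}]$ is fixed, while $\langle O_a,\mathbf n_a\rangle$ has a bounded density because the matrices $B_l$ are invertible. So (B6) has probability $O(V\ell\eps)=o(j^{-2})$.
\end{proof}

When (B1) and (B3) do not occur, all words start before $K_{j+1}-3j$, and their starting times are more than $j$ apart. We may assume $j>2n$.

\begin{lemma}[Only complete exchanges take place]\label{lem:gate}
Suppose that every $\mathcal F_i$ holds and that none of (B1)--(B6) occurs. Let $a$ be gated and $k\ge K_j+t\ell+2j$. Then $\chi_{\nu,a}(h_k)\,G_{\nu,a}([w_k])$ equals $1$ if an active word of copy $\nu$ starts at $k-a$, and equals $0$ otherwise.
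\end{lemma}

\begin{proof}
By \eqref{eq:trunc}, the values of each $\Delta_{\nu',a'}$ at $h_l$ and at $\bar h_l$ differ by $o(p^2)$. So a letter that does not appear at time $l$ has weight $0$ at both points. By \eqref{eq:word} and the exclusion of (B3), the successive letters of a word have weight $1$ at both points.

Next, for all $l\in I_j$,
\begin{equation}\label{eq:pseudo}
w_{l+1}=T_l(w_l)+o(\eps^4\rho).
\end{equation}
Indeed, replacing $h_l$ by $\bar h_l$ costs $O(V\rho^2/\delta)$, the derivatives of the gates contribute $O(R^2/(\eps^4\rho))$, and the later stages contribute $O(\rho_{j+1})$. All three are negligible by \eqref{eq:scales}.

\emph{A missing signature closes the gate.} Suppose that, for some $i\in\{0,1\}$, we have $T_l(w_l)=T_l^{\nu,i}(w_l)$ for all $l\in[k-j,k)$. By Lemma~\ref{lem:clock}(ii), \eqref{eq:pseudo} and contraction,
\[
|w_k-w_k^{\nu,i}|\le C(1-\beta_0)^j\rho+o(\eps^4\rho)=o(\eps^4\rho).
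\]
As (B6) is excluded, $G_{\nu,a}([w_k])=0$.

\emph{No word of copy $\nu$ starts at $k-a$.} We may assume that $(\nu,a)$ appears at $k$. Suppose that both $(\nu,0)$ and $(\nu,1)$ appear in $[k-j,k)$. The exclusion of (B1) gives $k\le K_{j+1}-j$, and the exclusion of (B4) and (B2) then produces a word starting at $k-a$, a contradiction. So one signature is missing, and the gate is closed.

\emph{A word of copy $\nu$ starts at $k_1=k-a$.} No letter appears in $[k_1-j,k_1)$. By \eqref{eq:pseudo} and Lemma~\ref{lem:clock}(ii), $w_{k_1}=y^w+o(\eps^4\rho)$.

If the copy is not active, then $|[y^w]|>r_0+2\eps$, so $\zeta_0$ vanishes near $[w_{k_1}]$. The letter $(\nu,0)$ appears at no other time of $[k-j,k)$. Thus the signature $b_0$ is missing, and the gate is closed.

If the copy is active, then $X_0=[y^w]$ satisfies $|X_0|<r_0-2\eps$. In the coordinates $[\cdot]$, the orbit of $y^w$ under $T_{k_1},T_{k_1+1},\dots$ obeys
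\[
X_{l+1}=B_lX_l+(I-D_w)X_0+\eps^3b_l\qquad(\text{with }b_l:=0\text{ for }l\ge2)
\]
as long as it stays in $U$. It does stay there for $l<n$, since $X_l=Y_lX_0+O(\eps^3)$ and $Y_lX_0\in\frac12U$. Hence $X_a=Y_aX_0+\eps^3O_a$, and $\langle X_a-\eps^3O_a,\mathbf n_a\rangle=0$. By \eqref{eq:pseudo}, $[w_k]=X_a+o(\eps^4)$, so the gate equals $1$.
\end{proof}

It remains to count the useful exchanges. Call a copy \emph{lucky} if the event of Lemma~\ref{lem:swap}(ii) holds for the point $y^u/R$. Being active, being lucky and the clock are independent. Let $N=\lfloor1/(6\pi_0Vq)\rfloor$, so that $\ell/N\sim6\pi_0V$. Inside $[K_j+\ell/4,K_j+3\ell/4]$, choose at least $\ell/(7N)$ disjoint blocks of $3N$ consecutive times. A block is \emph{good} if exactly one active word starts in it, this word starts in the middle third, and its copy is lucky. Let $Z$ be the number of good blocks.

\begin{lemma}[Many good blocks]\label{lem:good}
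With conditional probability $1-O(j^{-2})$, we have $NZ\ge\pi_1\ell/350$.
\end{lemma}

\begin{proof}
Suppose that words of the same copy start at two distinct times $k,k'$ of the blocks. Put $r_a=\Omega_a(s_a-1)|\bar h_k-\bar h_{k'}|$. Since $\mu s_a/(s_a-1)=\varrho_a$, subtracting the phases gives $\|r_a\|\le2p$ and $\|\varrho_ar_a\|\le2p$ for $2\le a<n$. The $r_a$ are independent, and uniform on intervals $[0,T_a]$ with $T_a\ge p^{-3}$. By \eqref{eq:dioph} and Lemma~\ref{lem:dioph}, the two words start with probability at most
\begin{equation}\label{eq:pair}
q\,(Cp^2)^{n-2}\le C'q^2 .
\end{equation}

Fix a block, a time $k$ in its middle third, and a copy $\nu$. The probability that $\nu$ is active and lucky, and that its only word in the block starts at $k$, is at least $\pi_0\pi_1(q-3NC'q^2)\ge\pi_0\pi_1q/2$. Independently, the other copies start no active word in the block with probability at least $1-3NV\pi_0q\ge1/2$. These events are disjoint for different $(k,\nu)$, so the block is good with probability at least $NV\pi_0\pi_1q/4\ge\pi_1/25$. Therefore
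\[
\mathbb EZ\ge\pi_1\ell/(175N)\ge V/C .
\]

Let $Z_\nu$ be the value of $Z$ after copy $\nu$ is resampled. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that $\operatorname{Var}Z\le\frac12\sum_\nu\mathbb E(Z-Z_\nu)^2$. Here $|Z-Z_\nu|$ is at most the number of words started in the blocks by the old and the new copy $\nu$. By \eqref{eq:pair}, the second moment of this number is $O(\ell q+\ell^2q^2)=O(1)$. So $\operatorname{Var}Z=O(V)$, and Chebyshev's inequality gives $\Pr(Z<\mathbb EZ/2)=O(1/V)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Fix data satisfying \eqref{eq:init}. With probability $1-O(1/J)$, every $\mathcal F_j$ holds and the conclusions of Lemmas~\ref{lem:bad} and~\ref{lem:good} hold at every stage. We call this \emph{success}, and assume it.

\paragraph{The slow plane.} We show by induction that
\begin{equation}\label{eq:ind}
|u_{K_j}-y^u|\le2C_0R_j .
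\end{equation}
This is true for $j=J$. If it is true for $j$, then Lemma~\ref{lem:clock}(i) and \eqref{eq:grad} give $|u_k-y^u|\le3C_0R_j$ on $I_j$.

Choose a time $k_0\in[K_j+t\ell+2j,\,K_j+t\ell+3j]$ at which no word is in progress. Define $z_k$, for $k_0\le k\le K_{j+1}$, starting from $z_{k_0}=(u_{k_0}-y^u)/R_j$. During the last $m$ steps of each active word, apply the recursion of Lemma~\ref{lem:swap} for that copy and the point $y^u/R_j$. At all other steps, which we call free, apply $D_u$. By Lemma~\ref{lem:gate}, $(u_k-y^u)/R_j$ follows the same recursion up to the contribution of later stages. So contraction and \eqref{eq:grad} give
\begin{equation}\label{eq:model}
|u_k-y^u-R_jz_k|\le C_0R_{j+1}.
\end{equation}

A free step multiplies $|z_k|$ by at most $e^{-\lambda}$, and a complete exchange does not increase it. Exchanges occupy at most $m(\ell/j+1)=o(\ell)$ steps, and none is in progress at time $K_{j+1}$. Since $t<1/8$, we have $|z_k|\le1/32$ at the beginning of every exchange after time $K_j+\ell/4$. The exchange in a good block therefore acts by $M$. Within the block, it is preceded and followed by at least $N-n$ free steps. Because $M_{11}=0$ and $\|M\|\le1$,
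\[
\|D_u^{N-n}MD_u^{N-n}\|\le2\,e^{-2\lambda(N-n)}\,e^{-\omega\lambda(N-n)} .
\]
Each good block thus gains an extra factor $2e^{-\omega\lambda(N-n)}$. We have $Z=O(V)=o(\ell)$, and $\omega NZ\ge6t\ell$ by Lemma~\ref{lem:good}. Consequently
\[
|z_{K_{j+1}}|\le\exp\big(-\lambda(1-t)\ell-6t\lambda\ell+o(\ell)\big)\le\theta^{\ell}=R_{j+1}/R_j .
\]
Together with \eqref{eq:model}, this proves \eqref{eq:ind} for $j+1$.

\paragraph{The limit direction.} For $k\in I_j$ we have $\mu^k\ge\delta_j$, while $|u_k-y^u|\le3C_0R_j$ and $|w_k-y^w|\le3C_0\rho_{j-1}$. By \eqref{eq:scales} and Lemma~\ref{lem:clock}(i),
\[
x_k-y=\mu^k\big(\xi e_h+o(1)\big),\qquad\xi\in[1/2,2].
\]
By Lemma~\ref{lem:clock}(iii), $y$ is the minimizer of the tilted function, and the Hessian equals $A$ at $y$ and at each $x_{K_j}$.

\paragraph{Fixing the function.} Choose $r>0$ such that $|A^{-1}c|\le r$ and $|x_0|\le r$ with $\mathbf P$-probability at least $1-\eps_0/2$. Choose $J$ such that success has probability at least $1-\eps_0/2$, uniformly under \eqref{eq:init}. With $s=R_J/r$, set
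\[
f(x)=s^{-2}F(sx+\mu^{K_J}e_h).
\]
The function $f$ satisfies Assumption~\ref{ass} for every outcome. The change of variable $x\mapsto sx+\mu^{K_J}e_h$ turns the gradient method for $f_c$ into \eqref{eq:iter} with $y=sA^{-1}c$, and the two bounds by $r$ become \eqref{eq:init}. Success is a Borel condition on the outcome and on $(c,x_0)$. By Fubini's theorem, there is an outcome for which it holds on a set $\mathcal G$ with $\mathbf P(\mathcal G)\ge1-\eps_0$. The theorem follows with $t_0=t/4$ and $\mathcal K=\{K_j-K_J:j\ge J\}$. \qed

\appendix
\section{Appendix}

\subsection{An equidistribution bound}

\begin{lemma}\label{lem:dioph}
Suppose that $\inf_{l\ge1}l^2\|l\varrho\|>0$. For small $p$ and $T\ge p^{-3}$, the set of $r\in[0,T]$ with $\|r\|\le2p$ and $\|\varrho r\|\le2p$ has measure at most $C(\varrho)p^2T$.
\end{lemma}

\begin{proof}
Dirichlet's theorem gives a reduced fraction $l'/l$ with $l\le p^{-3}$ and $|l\varrho-l'|\le p^3$. The hypothesis forces $l\ge1/p$ for small $p$. As $i$ runs through $l$ consecutive integers, the points $i\varrho$ modulo $1$ lie within $p^3$ of $l$ equally spaced points, one each. So $O(pl)$ of them satisfy $\|i\varrho\|\le2(1+|\varrho|)p$, and there are $O(pT)$ such integers in $[0,T+1]$. Every $r$ in our set is within $2p$ of one of them.
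\end{proof}

\subsection{Proof of Lemma~\ref{lem:cone}}

Write $z_k=a_kv_1+z_k^\perp$ with $z_k^\perp$ orthogonal to $v_1$. Suppose that $a_k\ne0$, that $r_k:=|z_k^\perp|/|a_k|\le1$, and that $|e_k|\le\epsilon|z_k|$ with $\epsilon$ small. Then
\[
a_{k+1}=(\mu_1+O(\epsilon))a_k,\qquad r_{k+1}\le(\mu_2/\mu_1)r_k+O(\epsilon)\le1.
\]
If this situation occurs at a time after which all relative errors are small, then $r_k\to0$ and (a) holds. This also proves the last assertion. Otherwise $|a_k|\le|z_k^\perp|$ for all large $k$. Then $|z^\perp_{k+1}|\le(\mu_2+o(1))|z_k^\perp|$, which gives (b). \qed

\end{document}
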